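\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,natbib,algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newcommand{\bbf}{\bm f}
\newcommand{\bg}{\bm g}
\newcommand{\bx}{\bm x}
\newcommand{\bz}{\bm z}
\newcommand{\bw}{\bm w}
\newcommand{\bu}{\bm u}
\newcommand{\bv}{\bm v}
\newcommand{\ba}{\bm a}
\newcommand{\E}{\mathbb E}
\newcommand{\bbR}{\mathbb R}
\newcommand{\CS}{\mathcal{CS}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf 1}
\newcommand{\wh}{\widehat}

\begin{document}
\title{\bf Exact minimax rates in every dimension for calibrating ODE systems via deep neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Large systems of ordinary differential equations (ODEs) often have to be calibrated from one noisy trajectory. Li, Wang, Liu, Yang and Shang proposed a two-stage neural network estimator for systems of order $\nu$ with a compositional right-hand side. Their error bound along the trajectory holds for a fixed dimension $d$ and decays more slowly than every power of the sample size $n$. In this paper, we find the minimax risk per equation, up to constants that depend on neither $n$ nor $d$. If the composition has H\"older smoothness $s>0$, the risk is of order $n^{-2s/(2s+3)}+(1\wedge n^{-1}\log d)^{s\wedge1}$ for first order systems. For systems of order $\nu\ge2$ it is of order $n^{-2s/(2s+2\nu+1)}$, however large $d$ is. Both rates are attained by ReLU networks with no logarithmic loss. For first order systems, and for higher order systems whose dimension is polynomial in $n$, the estimator adapts to the unknown smoothness.
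\end{abstract}

\section{Introduction}
Gene regulatory networks, coupled mechanical systems and epidemics are described by ordinary differential equations (ODEs) that may have far more components than there are measurement times. When the equations have no known parametric form, one would like to know how accurately they can be learned, and how much the number of components costs.

Consider the $d$-dimensional system of order $\nu$
\begin{equation}\label{ode}
\bx^{(\nu)}(t)=\bbf_0(\bz(t)),\qquad \bz(t)=(\bx(t),\bx^{(1)}(t),\ldots,\bx^{(\nu-1)}(t))\in\bbR^{\nu d},\qquad 0\le t\le1 .
\end{equation}
Its components are measured at irregular and possibly asynchronous times, with errors $\xi_{ji}$:
\begin{equation}\label{data}
y_{ji}=x_j(t_{ji})+\xi_{ji},\qquad i=1,\ldots,n_j,\quad j=1,\ldots,d .
\end{equation}
For an estimator $\wh\bbf$ of $\bbf_0$ and a fitted state path $\wh\bz$, define
\[
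\mathcal E_1=\frac1d\int_0^1\|\wh\bbf(\bz(t))-\bbf_0(\bz(t))\|_2^2\,dt,\qquad
\mathcal E_2=\frac1d\int_0^1\|\wh\bbf(\wh\bz(t))-\bbf_0(\bz(t))\|_2^2\,dt .
\]
These are the two losses of \citet{Li}, divided by the number of equations. Those authors smooth the data and then fit a ReLU network of depth $L$ and width $N$ by least squares. For fixed $d$, compositional $\bbf_0$ and a trajectory with $k$ derivatives, their Theorem 1 bounds both losses by $O_P(\varsigma_n)$, where
\begin{equation}\label{old}
\varsigma_n=(1+N^L)\,n^{-\frac{2(k-\nu)}{2k+1}}+(N2^{-L})^{2\prod_{l=1}^{L_*}(\beta_l\wedge1)}+N^{-2\beta^*/r^*}.
\end{equation}
Here $n=\min_jn_j$, and the structural parameters are recalled in Section \ref{stage2}. No architecture makes this bound polynomial in $n$. Indeed, $\varsigma_n\le1$ forces $N\le2^L$ and $N^L\le n$. Hence $(\log N)^2\le\log n$, and $\varsigma_n\ge\exp\{-(2\beta^*/r^*)\sqrt{\log n}\}$.

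We replace \eqref{old} by the exact minimax rate, and we let $d$ be arbitrary. Let $s$ be the H\"older smoothness of the composition. Our main result, Theorem \ref{main}, gives
\begin{equation}\label{new}
\inf_{\wh\bbf}\ \sup_{\bbf_0,\bx}\ \E\,\mathcal E_1\ \asymp\
\begin{cases}
n^{-\frac{2s}{2s+3}}+\Big(1\wedge\dfrac{\log d}{n}\Big)^{s\wedge1},&\nu=1,\\[2mm]
n^{-\frac{2s}{2s+2\nu+1}},&\nu\ge2,
\end{cases}
\end{equation}
uniformly in $d\ge1$. The upper bounds are attained by ReLU networks and hold for $\mathcal E_2$ as well. Thus first order systems can be learned uniformly consistently if and only if $\log d=o(n)$, whereas higher order systems are learned at the one-dimensional rate in every dimension.

The difference has a geometric cause. In a first order system, many components can retrace their path with a different velocity, under the control of one slowly drifting component that is hard to find among the others. In a higher order system the state contains both a position and a velocity. A curve can revisit a position and a velocity with a different acceleration only on a negligible set of times. We prove a quantitative form of this fact whose constants do not depend on the dimension.

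Section \ref{related} discusses earlier work. Section \ref{method} constructs the estimators and states the theorems, and Section \ref{conclusion} describes their limits. The proofs are in the appendices.

{\bf Terminologies and Notation:} For vectors in $\bbR^d$ or $\bbR^{\nu d}$ put $\langle\bu,\bv\rangle_d=\bu^\top\bv/d$ and $|\bu|_d^2=\langle\bu,\bu\rangle_d$. For a vector-valued path put $\|\bu\|^2=\int_0^1|\bu(t)|_d^2dt$. The symbol $\|\cdot\|_2$ is the Euclidean norm of a vector or the $L_2[0,1]$ norm of a scalar function, and $y_+=\max(y,0)$. Floors and ceilings have their usual meaning. The constants $c,C,n_0$, and those in $\lesssim$ and $\asymp$, may depend on the fixed parameters introduced below. They never depend on $n$, on $d$, or on the depth, width or sparsity of a network.

\section{Related Work}\label{related}
Smoothing a trajectory and then matching its derivative goes back at least to \citet{Varah}. For high-dimensional first order systems, \citet{Chen} recover the network of a sparse additive model. \citet{Dai} allow pairwise interactions in a reproducing kernel Hilbert space, and obtain rates under a condition that bounds the partial derivatives of the field by its $L_2$ norm. The model, the compositional class and the losses of the present paper are those of \citet{Li}.

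The closest minimax results concern first order systems in a fixed dimension. In the ``snake'' model of \citet{Schotz}, a few trajectories cover the domain up to a radius $\delta$ and are sampled with time step $\Delta t$. For integer smoothness $\beta$, the squared uniform error there is $O_P(\delta^{2\beta}+(\Delta t\log n)^{2\beta/(2\beta+3)})$. \citet{SS} give lower bounds for that model. The exponent $2s/(2s+3)$ in \eqref{new} is therefore familiar, and it is the exponent of \citet{Stone} for estimating a derivative. \citet{Henneuse} obtains nearly minimax pointwise rates for Lipschitz fields from many trajectories with random initial values. These ODE results use other losses, and their constants may depend on the dimension. To our knowledge, the sharp dependence on $d$ in \eqref{new} and its disappearance for $\nu\ge2$ are new. For $\nu=1$ and $s\ge1$, the two-term rate resembles that of sparse additive regression \citep{RWY}.

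Several of our tools are borrowed. The approximation theory is that of \citet{SH}. Training against a separate $L_2$ perturbation of each input variable was studied for linear regression by \citet{Xu}. Our choice of resolution is a version of the method of \citet{Lepski}, in the intersection form of \citet{GN}. Reading off an estimated derivative at a nearby estimated state appears in \citet{Schotz} and \citet{Henneuse}. Sample splitting is a classical way to remove the bias of a quadratic functional \citep{BR}. The lower bounds use the two-point and mixture methods described in \citet{Tsybakov} and \citet{IS}.

\section{Methodology and Main Theorem}\label{method}
We make two assumptions on the observations \eqref{data}.
\begin{itemize}
\item[(A1)] Every component is observed at least once in each interval $((i-1)/n,i/n]$, $1\le i\le n$. The observation times are deterministic.
\item[(A2)] The errors are independent, and $\E e^{u\xi_{ji}}\le e^{u^2\sigma^2/2}$ for all $u\in\bbR$ and a known $\sigma>0$.
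\end{itemize}
The designs of \citet{Li} satisfy (A1) with $n\asymp\min_jn_j$, and (A2) includes their Gaussian errors. Our estimators keep one observation per component from the $i$th interval, which we relabel $(t_{ji},y_{ji})$.

\subsection{Stage 1: Piecewise Polynomial Estimator}
Fix an integer $R>\nu$ and put $\bar m=\lfloor n/(24R^2)\rfloor$. For $1\le m\le\bar m$, cut $[0,1]$ into $m$ equal cells. On each cell, fit a polynomial of degree less than $R$ to the data of component $j$ by least squares. Call the result $\wh x_{m,j}$. Differentiating within cells gives estimators $\wh\bz_m$ of $\bz$ and $\wh\bx_m^{(\nu)}$ of $\bx^{(\nu)}$. Their random errors are controlled by
\begin{equation}\label{radii}
\rho_m=A\sigma m^{\nu-1}\sqrt{\frac{m+\log d}{n}},\qquad \lambda_m=A\sigma m^{\nu}\sqrt{\frac mn},
\end{equation}
respectively, where $A=8\sqrt{(R+1)C_R}$ and $C_R=64R^2(2R^2)^{2R}$.

\subsection{Stage 2: Robust Deep Neural Network Estimator}\label{stage2}
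We first recall the function classes.

\begin{definition}
Let $0<\beta<\infty$ and $\underline\beta=\lceil\beta\rceil-1$. A function on a cube is $(\beta,C)$-H\"older if its partial derivatives of order at most $\underline\beta$ are bounded by $C$, and those of order $\underline\beta$ are H\"older continuous with exponent $\beta-\underline\beta$ and constant $C$.
\end{definition}

\begin{definition}
The class $\CS$ consists of the functions $\bg_{L_*}\circ\cdots\circ\bg_0$ on $\mathcal Z=[a_0,b_0]^{\nu d}$, where $\bg_i:[a_i,b_i]^{r_i}\to[a_{i+1},b_{i+1}]^{r_{i+1}}$, $r_0=\nu d$, $r_{L_*+1}=1$, and each component of $\bg_i$ is a $(\beta_i,C_i)$-H\"older function of at most $\tilde r_i$ of its arguments.
\end{definition}

All parameters of $\CS$ except $r_0$ are fixed, and the relevant arguments are unknown. We fix $F\ge|a_{L_*+1}|\vee|b_{L_*+1}|$. With $\beta_i^*=\beta_i\prod_{l>i}(\beta_l\wedge1)$, put
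\[
s=\min_i\beta_i^*,\qquad \alpha=s\wedge1,\qquad \beta^*/r^*=\min_i\beta_i^*/\tilde r_i .
\]
If all $\beta_i\ge1$, then $s=\min_i\beta_i$. Otherwise $s=\prod_i(\beta_i\wedge1)$. In both cases $\alpha=\prod_i(\beta_i\wedge1)$.

\begin{definition}\label{class}
Fix $B>0$ and a number $q$ with
\begin{equation}\label{q}
s\le q\le\alpha(q+1),
\end{equation}
and put $k=q+\nu$. The class $\mathcal P_d$ consists of the pairs $(\bbf_0,\bx)$ such that every $f_{0,j}$ is in $\CS$, $\bx$ solves \eqref{ode} with $\bz(t)\in\mathcal Z$, and every $x_j$ is $(k,B)$-H\"older.
\end{definition}

The choice $q=s$ always satisfies \eqref{q}. For this choice and large $B$, the smoothness of $x_j$ follows from the ODE (Lemma \ref{reg}), so it is not an extra assumption. When $s\ge1$, every $q\ge s$ is allowed, which accommodates the separate parameter $k$ in \eqref{old}. Solutions need not be unique. The target rate is
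\[
\phi_{n,d}=\eps_n^2+\ind\{\nu=1\}\Big(1\wedge\frac{\log d}{n}\Big)^{\alpha},\qquad \eps_n=m_0^{-q},\qquad m_0=n^{1/(2k+1)}.
\]

\begin{definition}
The class $\mathcal F=\mathcal F(L,\bm p,\tau,F)$ consists of the ReLU networks from $\bbR^{\nu d}$ to $\bbR^d$ with $L$ hidden layers, width vector $\bm p$, all weights and biases in $[-1,1]$, at most $\tau$ of them nonzero, and all outputs bounded by $F$ on $\mathcal Z$.
\end{definition}

A least squares fit controls a network on the estimated path only. The factor $N^L$ in \eqref{old} is the cost of moving from that path to the true one. We instead ask for a good fit on every path in a confidence set. A \emph{path} is a measurable map $\bw:[0,1]\to\mathcal Z$. Define the tube and the robust loss
\[
\mathcal T_m=\Big\{\bw:\max_{l\le\nu d}\|w_l-\wh z_{m,l}\|_2<\rho_m\Big\},\qquad
\mathcal L_m(\bg)=\sup_{\bw\in\mathcal T_m}\|\bg\circ\bw-\wh\bx_m^{(\nu)}\| .
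\]
Let $\mathcal G$ be a countable subset of $\mathcal F$ that is dense for uniform convergence on $\mathcal Z$. Let $\mathcal W$ be a countable $L_2$-dense set of paths. Fix enumerations of $\mathcal W$ and $\mathcal G\times\mathcal W$. Tubes are open and networks are Lipschitz, so the supremum above can be restricted to $\mathcal W$. The estimator in Algorithm \ref{alg} is therefore measurable.

\begin{algorithm}[ht]
\caption{Robust training of $\wh\bbf$}\label{alg}
\begin{algorithmic}
\State \textbf{Input}: the data, $\sigma$, $R$, the cube $\mathcal Z$ and the network class $\mathcal F$.
\State Compute $\wh\bz_m$ and $\wh\bx_m^{(\nu)}$ for $m=1,\ldots,\bar m$.
\State Call $(\bg,\bw)\in\mathcal G\times\mathcal W$ \emph{$m$-admissible} if $\bw\in\mathcal T_{m'}$ and $\mathcal L_{m'}(\bg)\le\lambda_{m'}$ for all $m\le m'\le\bar m$.
\State Let $\wh m$ be the smallest $m\le\bar m$ for which an $m$-admissible pair exists.
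\State \textbf{Output}: the first $\wh m$-admissible pair $(\wh\bbf,\wh\bz)$. If there is no such $m$, output the zero network and the first path in $\mathcal W$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{robust}
Assume (A1), (A2), $(\bbf_0,\bx)\in\mathcal P_d$ and $R\ge k$. If $\nu\ge2$, assume also that $\log d\le m_0$. For $n\ge n_0$ and every architecture, the output of Algorithm \ref{alg} satisfies
\[
\E\,\mathcal E_1+\E\,\mathcal E_2\le C(\phi_{n,d}+\Delta^2),\qquad \Delta=\inf_{\bg\in\mathcal F}\ \sup_{\bz\in\mathcal Z}|\bg(\bz)-\bbf_0(\bz)|_d .
\]
\end{theorem}

The term $\Delta$ can be made negligible at no statistical cost. For $0<\eps\le1/2$, every $f\in\CS$ is uniformly within $\eps$ of a network bounded by $F$, with parameters in $[-1,1]$, depth $O(\log(1/\eps))$, width $O(\eps^{-r^*/\beta^*})$ and $O(\eps^{-r^*/\beta^*}\log(1/\eps))$ nonzero parameters. This is shown in the proof of Theorem 1 of \citet{SH}; see also Lemma 1 of \citet{Li}. Place $d$ such networks side by side. With $N=\eps_n^{-r^*/\beta^*}$, we get $\Delta\le\eps_n$ for a class with $L\asymp\log n$, hidden widths of order $dN$ and $\tau\asymp dNL$, and for every class that contains it.

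Algorithm \ref{alg} uses neither $q$, nor $B$, nor the layers of $\bbf_0$. Once the network is large enough, it attains $\phi_{n,d}$ simultaneously over these parameters, for $k\le R$. For fixed $d$ the rate is $n^{-2(k-\nu)/(2k+1)}$, the first term of \eqref{old} without its factor $1+N^L$.

\subsection{State Matching in Very High Dimension}\label{matching}
For $\nu\ge2$ and very large $d$ we use a different second stage. It estimates the distance from its input to each point of the trajectory, and returns the estimated $\nu$th derivative at the nearest points. The distances come from fits with almost no smoothing. Such fits have a very small bias, and their noise averages out over the components.

Write $\eps=\eps_n$ and put
\[
\gamma=q\wedge1,\qquad \mu=\eps^{3/2+1/\gamma},\qquad \delta=\eps^{10+3/\gamma},\qquad M=\lceil1/\delta\rceil,\qquad \bar t_l=l/M\quad(1\le l\le M).
\]
Run Stage 1 with $m=\bar m$ twice, once on the odd indices $i$ and once on the even ones. Let $\bz_l^{o},\bz_l^{e}$ be the two estimates of $\bz(\bar t_l)$, and let $\bv_l^o,\bv_l^e$ be their blocks that estimate $\bx^{(\nu-1)}(\bar t_l)$. Put $m_1=\lceil m_0\rceil$, and let $\tilde\ba_l$ be $\wh\bx^{(\nu)}_{m_1}(\bar t_l)$ with each entry clipped to $[-F,F]$. Define
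\[
D_l(\bz)=\langle\bz-\bz_l^o,\bz-\bz_l^e\rangle_d,\qquad V_l=\langle\bv_l^o,\bv_l^e\rangle_d,\qquad \wh\ba_l=\tilde\ba_l\,\ind\{V_l>4\mu^2\},
\]
\[
\pi_l(\bz)=\Big(1-\delta^{-2}\sum_{l'=1}^M\big(D_l(\bz)-D_{l'}(\bz)\big)_+\Big)_+,\qquad
\omega_l(\bz)=\Big(1-\sum_{l'\le l}\pi_{l'}(\bz)\Big)_+,\qquad\omega_0=1,
\]
and
\begin{equation}\label{net}
\wh\bbf(\bz)=\sum_{l=1}^M\big(\omega_{l-1}(\bz)-\omega_l(\bz)\big)\,\wh\ba_l .
\end{equation}
Each difference $D_l-D_{l'}$ is affine. Hence \eqref{net} is a ReLU network with three hidden layers, of widths $M^2$, $M$ and $M+1$, none of which depends on $d$. Its outputs are bounded by $F$. If its parameters are bounded by $W\ge2$, positive homogeneity lets one bring them into $[-1,1]$ by adding $O(\log W)$ doubling layers.

As the fitted path $\wh\bz$, take the first $\bw\in\mathcal W$ that comes within $\eps$ of the infimum of
\begin{equation}\label{path}
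\|\wh\bbf\circ\bw-\wh\bx_{m_1}^{(\nu)}\|+\|\bw-\wh\bz_{m_1}\| .
\end{equation}

\begin{theorem}\label{match}
Assume (A1), (A2), $(\bbf_0,\bx)\in\mathcal P_d$ and $R\ge k$. Let $\nu\ge2$, $n\ge n_0$ and $d\ge n^{4\nu+30}$. Then the network \eqref{net} satisfies
\[
\E\,\mathcal E_1+\E\,\mathcal E_2+\E\|\wh\bz-\bz\|^2\le C\eps_n^2 .
\]
\end{theorem}

The proof uses the smoothness of the trajectory and the bound $|f_{0,j}|\le F$. It uses no sparsity or compositional structure. The exponent $4\nu+30$ is not optimized, since any power of $n$ makes the ranges of Theorems \ref{robust} and \ref{match} overlap.

\subsection{The Minimax Rate}
The main theorem shows that no estimator does better, in any dimension.

\begin{theorem}\label{main}
Assume (A1), $n_j\le C_Dn$ for all $j$ and a fixed $C_D$, and independent $N(0,\sigma^2)$ errors. Assume that $a_i<0<b_i$ for all $i$. Then, for all $n\ge n_0$ and all $d\ge1$,
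\[
c\,\phi_{n,d}\ \le\ \inf_{\wh\bbf}\ \sup_{(\bbf_0,\bx)\in\mathcal P_d}\E\,\mathcal E_1\ \le\ C\,\phi_{n,d},
\]
where the infimum is over all estimators. The upper bound is attained by a ReLU network. The minimax risk for $\mathcal E_2$, over all pairs $(\wh\bbf,\wh\bz)$, lies between $c\,\eps_n^2$ and $C\phi_{n,d}$.
\end{theorem}

Taking $q=s$ gives \eqref{new}. The intrinsic dimension $r^*$ affects the size of our network but not the rate.

\begin{example}
Let each equation be a H\"older function of smoothness $2$ in five unknown state variables, so that $L_*=0$, $\tilde r_0=5$ and $q=s=2$. For a first order system the minimax risk is of order $n^{-4/7}+(1\wedge n^{-1}\log d)$. The dimension is therefore harmless exactly when $\log d\lesssim n^{3/7}$. For a second order system the risk is of order $n^{-4/9}$ for every $d$.
\end{example}

\subsection{Computational Complexity}
Stage 1 takes $O(nd)$ operations at each resolution. The network \eqref{net} is explicit. It is built and evaluated at a point in $O(nd+Md+M^2)$ operations, which is linear in $d$ and polynomial in $n$. Algorithm \ref{alg} requires a global search over networks with an inner supremum, and we do not claim that it can be carried out in polynomial time.

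\section{Conclusion}\label{conclusion}
We have determined the minimax risk along the trajectory for the ODE model of \citet{Li}, jointly in the sample size and the dimension. The dimension contributes an additive term for first order systems and nothing for higher order systems.

The upper bounds are for new estimators, and we make no claim that the original least squares network attains them. The matching network needs $q$ to be known. For $\nu=1$, the term in $\log d$ is proved necessary for $\mathcal E_1$ only. If $s<1$ and the trajectory is smoother than \eqref{q} permits, our upper bounds apply with $q=s/(1-s)$ but need not be sharp. Finally, both losses concern the observed trajectory and say nothing about states far from it. An efficient and fully adaptive estimator would be a natural next step.

\appendix
\section{Proof of Theorem \ref{robust}}
We need one lemma about the ODE and one about Stage 1.

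\begin{lemma}\label{reg}
There are constants $H$ and $B_0$, free of $d$, such that the following holds whenever all $f_{0,j}$ are in $\CS$. Any two paths satisfy
\begin{equation}\label{modulus}
\|\bbf_0\circ\bw-\bbf_0\circ\bw'\|\le H\max_l\|w_l-w_l'\|_2^\alpha .
\end{equation}
Every solution of \eqref{ode} whose state stays in $\mathcal Z$ has $(s+\nu,B_0)$-H\"older components.
\end{lemma}

\begin{proof}
The function $f_{0,j}$ depends on a set $\mathcal S_j$ of at most $\prod_i\tilde r_i$ coordinates. Its $i$th layer is H\"older continuous with exponent $\beta_i\wedge1$. Hence
\[
|f_{0,j}(\bz)-f_{0,j}(\bz')|^2\le C\Big(\sum_{l\in\mathcal S_j}|z_l-z_l'|^2\Big)^{\alpha}.
\]
Integrate along the paths, apply Jensen's inequality and average over $j$. This gives \eqref{modulus}.

The derivative of a coordinate of $\bz$ is another coordinate of $\bz$ or a value of some $f_{0,j}$. So the coordinates of $\bz$ are uniformly Lipschitz. If $s\le1$, the display shows that $x_j^{(\nu)}=f_{0,j}\circ\bz$ is $(s,C)$-H\"older. If $s>1$, all $\beta_i\ge s$. Suppose the coordinates of $\bz$ are $(r,C)$-H\"older for some $1\le r\le s$. By the chain rule, so is $f_{0,j}\circ\bz$, with a new constant that is free of $d$ because boundedly many variables are involved. The coordinates of $\bz$ are then $(r+1,C)$-H\"older. Starting from $r=1$ and replacing $r$ by $(r+1)\wedge s$, we reach $r=s$ in finitely many steps.
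\end{proof}

\begin{lemma}\label{stage1}
Let $x_j$ be $(k,B)$-H\"older with $\nu<k\le R$, and let $m\le\bar m$ and $0\le\kappa\le\nu$. Compute $\wh x_{m,j}$ from all indices, from the odd ones, or from the even ones. Put $S_{m,j}=\wh x_{m,j}-\E\wh x_{m,j}$. Then
\begin{itemize}
\item[(a)] $\sup_t|\E\wh x_{m,j}^{(\kappa)}(t)-x_j^{(\kappa)}(t)|\le Cm^{\kappa-k}$;
\item[(b)] $\sup_t\E\,S_{m,j}^{(\kappa)}(t)^4\le C(m^{2\kappa+1}/n)^2$;
\item[(c)] $\|S_{m,j}^{(\kappa)}\|_2^2\le4C_R\sigma^2m^{2\kappa}Q_{m,j}/n$, where $Q_{m,j}$ does not depend on $\kappa$ and $\E e^{Q_{m,j}}\le e^{Rm}$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $P$ be a polynomial of degree less than $R$ on a cell $I$. Markov's polynomial inequality gives $\sup_I|P'|\le2R^2m\sup_I|P|$. Hence $|P|\ge\frac12\sup_I|P|$ on a subinterval of length $\ell=1/(4R^2m)$. Since $n\ell\ge6$, this subinterval contains at least $(n\ell-3)/2\ge n\ell/4$ design points of each parity. Using Markov's inequality $\kappa$ more times, we obtain
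\begin{equation}\label{poly}
\sup_I|P^{(\kappa)}|^2\le C_R\frac{m^{2\kappa+1}}n\sum_{t_{ji}\in I}P(t_{ji})^2,
\end{equation}
where the sum runs over the indices in use. In particular, the fit is unique. Its vector of fitted values is an orthogonal projection of the data.

For (a), let $T$ be the Taylor polynomial of $x_j$ of degree $\lceil k\rceil-1$ at a point of $I$. On $I$ we have $|x_j^{(\kappa)}-T^{(\kappa)}|\le Bm^{\kappa-k}$. The polynomial $\E\wh x_{m,j}-T$ is the fit to $x_j-T$, and $I$ contains at most $3n/m$ design points. Its sum of squares is thus at most $3B^2nm^{-2k-1}$. Now apply \eqref{poly}.

By \eqref{poly}, $S^{(\kappa)}_{m,j}(t)$ is a linear form in the errors whose coefficient vector has squared norm at most $C_Rm^{2\kappa+1}/n$. It is sub-Gaussian by (A2), which gives (b).

For (c), let $\Pi$ be the projection for all cells together, which has rank $Rm$. Let $\bm\xi_j$ be the error vector, and put $Q_{m,j}=\|\Pi\bm\xi_j\|_2^2/(4\sigma^2)$. Integrating \eqref{poly} and summing over cells gives the first inequality. With an independent standard normal vector $G$,
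\[
\E e^{Q_{m,j}}=\E\exp\big\{G^\top\Pi\bm\xi_j/(\sqrt2\sigma)\big\}\le\E\exp\{\|\Pi G\|_2^2/4\}=2^{Rm/2}.\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{robust}}]
Both losses are at most $4F^2$, so for $\nu=1$ we may assume $\log d\le n$. Put $\psi^2=\phi_{n,d}+\Delta^2$. Then $\eps_n\le\psi\le C$. For a constant $\Lambda\ge1$ to be chosen, let
\[
m_*=\big\lceil m_0(\Lambda\psi/\eps_n)^{2/(2\nu+1)}\big\rceil .
\]
Since $\lambda_m=A\sigma\eps_n(m/m_0)^{\nu+1/2}$, we have $A\sigma\Lambda\psi\le\lambda_{m_*}\le2^{\nu+1}A\sigma\Lambda\psi$. For fixed $\Lambda$ we also have $m_*=O(n^{1/(2\nu+1)})$, so $m_*\le\bar m$ for large $n$. Below, $m$ ranges over $m_*\le m\le\bar m$.

\emph{Step 1: the choice of $\Lambda$.} In this step the constants do not depend on $\Lambda$. By Lemma \ref{stage1}(a), each coordinate of $\wh\bx_m^{(\nu)}$ has bias at most $Cm^{-q}\le C\eps_n\le C\lambda_m/\Lambda$. Since $\rho_m\ge\lambda_m/m$, each coordinate of $\wh\bz_m$ has bias at most $Cm^{-q-1}\le C\rho_m/\Lambda$. Next, by \eqref{q},
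\[
\frac{(\lambda_m/m)^\alpha}{\lambda_m}=\lambda_m^{\alpha-1}m^{-\alpha}\le Cm_0^{q-\alpha(q+1)}\Lambda^{-2\alpha/(2\nu+1)}\le C\Lambda^{-2\alpha/(2\nu+1)} .
\]
If $\nu\ge2$, then $\log d\le m$, so $\rho_m\le\sqrt2\lambda_m/m$. If $\nu=1$, then
\[
\rho_m^\alpha\le(\lambda_m/m)^\alpha+C(n^{-1}\log d)^{\alpha/2}\le(\lambda_m/m)^\alpha+C\lambda_m/\Lambda .
\]
We can therefore fix $\Lambda$ so large that the two biases are at most $\lambda_m/4$ and $\rho_m/4$, and
\begin{equation}\label{slack}
2\psi+H(2\rho_m)^\alpha\le\lambda_m/2 .
\end{equation}

\emph{Step 2: the tubes contain the true path.} Let $\Omega$ be the event that, for every $m$ in our range,
\[
\max_jQ_{m,j}\le(R+1)m+\log d,\qquad \frac1d\sum_jQ_{m,j}\le(R+1)m .
\]
Each inequality fails with probability at most $e^{-m}$, by the exponential moment bound in Lemma \ref{stage1}(c). For the first we use a union bound, and for the second the convexity of the exponential. Hence $\mathbb P(\Omega^c)\le4e^{-m_0}\le C\eps_n^2$. On $\Omega$, the choice of $A$ in \eqref{radii} bounds the random errors by $\rho_m/4$ and $\lambda_m/4$. Together with Step 1,
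\begin{equation}\label{cover}
\max_l\|\wh z_{m,l}-z_l\|_2\le\rho_m/2,\qquad \|\wh\bx_m^{(\nu)}-\bx^{(\nu)}\|\le\lambda_m/2 .
\end{equation}

\emph{Step 3: an admissible pair exists.} Work on $\Omega$. By \eqref{cover}, any $\bw^*\in\mathcal W$ close enough to $\bz$ lies in all the tubes $\mathcal T_m$. Choose $\bg^*\in\mathcal G$ with $\sup_{\mathcal Z}|\bg^*-\bbf_0|_d\le2\psi$. Every $\bw\in\mathcal T_m$ has $\max_l\|w_l-z_l\|_2\le2\rho_m$. By \eqref{modulus}, \eqref{cover} and \eqref{slack},
\[
\|\bg^*\circ\bw-\wh\bx_m^{(\nu)}\|\le2\psi+H(2\rho_m)^\alpha+\lambda_m/2\le\lambda_m .
\]
So $(\bg^*,\bw^*)$ is $m_*$-admissible, and $\wh m\le m_*$.

It follows that, on $\Omega$, $\mathcal L_{m_*}(\wh\bbf)\le\lambda_{m_*}$ and both $\bz$ and $\wh\bz$ lie in $\mathcal T_{m_*}$. By \eqref{cover}, both losses are then at most $(3\lambda_{m_*}/2)^2\le C\psi^2$. The event $\Omega^c$ contributes at most $C\eps_n^2$ to their expectations.
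\end{proof}

\section{Proof of Theorem \ref{match}}
The following lemma is the geometric fact that separates $\nu\ge2$ from $\nu=1$.

\begin{lemma}\label{geom}
Let $\bu$ be a twice differentiable curve on $[0,1]$ in a Euclidean space with norm $|\cdot|$. Put $\bv=\bu'$ and $\ba=\bu''$. Suppose that $|\ba|\le B$ and $|\ba(t)-\ba(t')|\le B|t-t'|^\gamma$, where $0<\gamma\le1$. Let $\eps,\mu,\delta\in(0,1]$. The following hold with $C$ depending only on $B$ and $\gamma$.
\begin{itemize}
\item[(a)] $\int_0^1|\ba(t)|^2\,\ind\{|\bv(t)|\le\mu\}\,dt\le\eps^2+C\mu\eps^{1/2-1/\gamma}$.
\item[(b)] Let $\mathcal B$ be the set of times $t$ for which some $t'\in[0,1]$ satisfies
\begin{equation}\label{bad}
|\bv(t)|\ge\mu,\quad|\bu(t)-\bu(t')|\le\delta,\quad|\bv(t)-\bv(t')|\le\delta,\quad|\ba(t)-\ba(t')|\ge\eps .
\end{equation}
If $\mu\le\eps^{1/\gamma}$, then $\mathcal B$ has measure at most $C\delta(\eps\mu)^{-3}$.
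\end{itemize}
\end{lemma}

\begin{proof}
We may assume $B\ge1$.

(a) For $0<\lambda\le B$, cut $[0,1]$ into $\lceil(2B/\lambda)^{1/\gamma}\rceil$ equal intervals. Suppose one of them contains a point $t_0$ with $|\ba(t_0)|\ge\lambda$. On that interval, the component of $\bv$ in the direction of $\ba(t_0)$ has derivative at least $\lambda/2$. So $|\bv|\le\mu$ on a part of it of measure at most $4\mu/\lambda$. Consequently $\{|\bv|\le\mu,\ |\ba|\ge\lambda\}$ has measure at most $C\mu\lambda^{-1-1/\gamma}$. Integrating against $2\lambda\,d\lambda$ bounds the integral in (a) by
\[
\eps^2+C\mu\int_\eps^B\lambda^{-1/\gamma}d\lambda\le\eps^2+C\mu\eps^{1/2-1/\gamma}\int_0^B\lambda^{-1/2}d\lambda .
\]

(b) The pairs satisfying \eqref{bad} form a compact set, so its projection $\mathcal B$ is compact. Fix $c\in(0,1)$ with $2Bc^\gamma+B^2c\le1/2$. Cut $[0,1]^2$ into at most $C(\eps\mu)^{-2}$ squares of side at most $c\eps\mu$. Let $(t,t')$ and $(t+h,t'+h')$ lie in one square and both satisfy \eqref{bad}. Put $\eta=|h|\vee|h'|\le c\eps\mu$. Taylor expansions of $\bu$ and of $\bv$ at $t$ and $t'$ give
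\[
|\bv(t)h-\bv(t')h'|\le2\delta+B\eta^2,\qquad |\ba(t)h-\ba(t')h'|\le2\delta+2B\eta^{1+\gamma}.
\]
Since $|\bv(t)|\ge\mu$ and $|\bv(t)-\bv(t')|\le\delta$, the first inequality yields $\mu|h-h'|\le3\delta+B\eta^2$. Both $(\ba(t)-\ba(t'))h$ and $(\ba(t)-\ba(t'))h'$ are within $B|h-h'|$ of $\ba(t)h-\ba(t')h'$. The second inequality therefore yields
\[
\eps\eta\le2\delta+2B\eta^{1+\gamma}+\frac{B(3\delta+B\eta^2)}{\mu}\le\frac{5B\delta}{\mu}+\frac{\eps\eta}2 ,
\]
where we used $\eta^\gamma\le c^\gamma\eps$ and $\eta/\mu\le c\eps$. Thus $\eta\le10B\delta/(\eps\mu)$. Each square contributes to $\mathcal B$ a set of at most this diameter. Summing over the squares proves (b).
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{match}}]
Put $\bu=\bx^{(\nu-2)}$, $\bv=\bx^{(\nu-1)}$ and $\ba=\bx^{(\nu)}$. They satisfy the hypotheses of Lemma \ref{geom} for the norm $|\cdot|_d$.

\emph{Step 1: sizes of the parameters.} We have $n^{-(q+1)}=\eps^{(q+1)(2q+2\nu+1)/q}$. As $\nu\ge2$, this exponent is at least $2q+7+5/q$. That number is at least $10+3/\gamma$, because $2q+2/q\ge4$ when $q\le1$, and $2q+5/q\ge2\sqrt{10}>6$ when $q\ge1$. Also $\eps\ge n^{-1/2}$ and $\eps^{1/\gamma}\ge n^{-1/2}$, so $\delta\ge n^{-13/2}$. Hence
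\begin{equation}\label{sizes}
n^{-(q+1)}\le\delta,\qquad \frac{n^{4\nu-4}}{d\,\delta^5}\le n^{-3/2}\le\eps^2 .
\end{equation}

\emph{Step 2: estimated distances.} Fix $t$. By Lemma \ref{stage1}(a) and \eqref{sizes}, the biases of $\bz_l^o$ and $\bz_l^e$ are at most $C\delta$ in the norm $|\cdot|_d$. The two estimates are independent. With $e_l=|\bz(t)-\bz(\bar t_l)|_d$, we get
\begin{equation}\label{means}
\begin{gathered}
\tfrac12e_l^2-C\delta^2\le\E D_l(\bz(t))\le2e_l^2+C\delta^2,\\
\tfrac12|\bv(\bar t_l)|_d^2-C\delta^2\le\E V_l\le2|\bv(\bar t_l)|_d^2+C\delta^2,\qquad
\E|\tilde\ba_l-\ba(\bar t_l)|_d^2\le C\eps^2 .
\end{gathered}
\end{equation}
The last bound follows from Lemma \ref{stage1}(a) and (b) at $m=m_1$, since clipping cannot increase the error.

Each of the $3M$ random variables in \eqref{means} is an average of $d$ independent terms, one for each component. By Lemma \ref{stage1}(b), these terms have second moments at most $Cn^{4\nu-4}$. Let $\Omega_t$ be the event that all $3M$ variables are within $\delta^2$ of their means. Chebyshev's inequality and \eqref{sizes} give
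\[
\mathbb P(\Omega_t^c)\le\frac{CMn^{4\nu-4}}{d\,\delta^4}\le C\eps^2 .
\]
On $\Omega_t$, the inequalities \eqref{means} hold without the expectations, for a larger $C$.

\emph{Step 3: the output of the network.} A minimizer $l$ of $D_l(\bz(t))$ has $\pi_l=1$, so $\omega_M=0$. The coefficients $\omega_{l-1}-\omega_l$ in \eqref{net} are thus nonnegative and sum to one. A positive coefficient requires $\pi_l>0$, and hence $D_l<\min_{l'}D_{l'}+\delta^2$.

Work on $\Omega_t$. Some grid point is within $\delta$ of $t$, and $\bz$ is Lipschitz, so $\min_{l'}D_{l'}(\bz(t))\le C\delta^2$. Every $l$ with a positive coefficient therefore has $e_l\le C'\delta$, for a constant $C'$. Let $\mathcal B$ be the set of Lemma \ref{geom}(b), with $C'\delta$ in place of $\delta$. Take $n$ large, so that $C'\delta\le1$, $3\mu\le1$ and $\delta/\mu$ is small. For each such $l$ there are two cases.
\begin{itemize}
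\item If $V_l\le4\mu^2$, then $|\bv(\bar t_l)|_d^2\le8\mu^2+C\delta^2$, so $|\bv(t)|_d\le3\mu$. In this case $\wh\ba_l=0$.
\item If $V_l>4\mu^2$, then $|\bv(\bar t_l)|_d^2\ge2\mu^2-C\delta^2$, so $|\bv(t)|_d\ge\mu$. Unless $t\in\mathcal B$, this forces $|\ba(\bar t_l)-\ba(t)|_d<\eps$, and hence $|\wh\ba_l-\ba(t)|_d\le C\eps$.
\end{itemize}
The squared error never exceeds $4F^2$. By convexity and the bound on $\mathbb P(\Omega_t^c)$,
\[
\E|\wh\bbf(\bz(t))-\ba(t)|_d^2\le C\eps^2+|\ba(t)|_d^2\,\ind\{|\bv(t)|_d\le3\mu\}+4F^2\,\ind\{t\in\mathcal B\}.
\]
Integrate over $t$ and apply Lemma \ref{geom}. Since $\mu\eps^{1/2-1/\gamma}=\eps^2$ and $\delta(\eps\mu)^{-3}=\eps^{5/2}$, we obtain $\E\,\mathcal E_1\le C\eps^2$.

\emph{Step 4: the fitted path.} The criterion \eqref{path} is continuous in $\bw$, so its infimum over $\mathcal W$ is at most its value at $\bz$. By the triangle inequality,
\[
\mathcal E_2^{1/2}+\|\wh\bz-\bz\|\le\mathcal E_1^{1/2}+2\|\wh\bx_{m_1}^{(\nu)}-\bx^{(\nu)}\|+2\|\wh\bz_{m_1}-\bz\|+\eps .
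\]
By Step 3 and Lemma \ref{stage1}, the right side has second moment at most $C\eps^2$.
\end{proof}

\section{Proof of Theorem \ref{main}}
We first identify enough members of $\CS$. The use of power functions in the outer layers follows the lower bound construction of \citet{SH}.

\begin{lemma}\label{member}
Suppose that $a_i<0<b_i$ for all $i$. There is $\eta_0>0$ with the following property. Let $0<\eta\le\eta_0$, $0<h\le1$ and $|b|\le1$. Let $\Phi:\bbR\to\bbR$ be smooth, with $|\Phi^{(r)}|\le1$ for $0\le r\le\lceil s\rceil$. Then $\bz\mapsto\eta\{b+h^s\Phi(z_l/h)\}$ belongs to $\CS$ for every coordinate $l$.
\end{lemma}

\begin{proof}
If $\Psi$ and its first $\lceil\beta\rceil$ derivatives are bounded, then $h^\beta\Psi(\cdot/h)$ is $(\beta,C)$-H\"older uniformly in $h\le1$. We use this to write $b+h^s\Phi(\cdot/h)=G_{L_*}\circ\cdots\circ G_0$ with univariate maps $G_i$.

If $s\ge1$, put the whole function in a layer with $\beta_i=s$, and use the identity in the other layers. If $s<1$, let $i_0$ be the first index with $\beta_{i_0}<1$, and set
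\[
G_{i_0}(y)=h^{\beta_{i_0}}\{1+\Phi(y/h)\}^{\beta_{i_0}/s}.
\]
Since $\beta_{i_0}/s\ge1$, the function $(1+\Phi)^{\beta_{i_0}/s}$ and its derivative are bounded. Put $G_i(y)=|y|^{\beta_i}$ when $i>i_0$ and $\beta_i<1$, and use the identity in the remaining layers. The composition is $h^s\{1+\Phi(y/h)\}$. Add $b-h^s$ to the last map.

In both cases $G_i$ is $\beta_i$-H\"older on each bounded interval, uniformly in $h$, $b$ and $\Phi$. Put $g_i(y)=e_{i+1}G_i(y/e_i)$, with $e_0=1$. Given $e_i$, every small enough $e_{i+1}>0$ makes $g_i$ a $(\beta_i,C_i)$-H\"older map from $[a_i,b_i]$ into $[a_{i+1},b_{i+1}]$. Choose these numbers in turn, ending with $e_{L_*+1}=\eta$. Use $g_i$ as the first component of layer $i$, and set the other components to zero.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{main}}]
For $\nu=1$, the upper bounds follow from Theorem \ref{robust} and a network class with $\Delta\le\eps_n$. For $\nu\ge2$ and large $n$ we have $(4\nu+30)\log n\le m_0$, so every $d$ is covered by Theorem \ref{robust} or Theorem \ref{match}.

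For the lower bounds we use the following elementary inequality. For any statistic $T$, numbers $\vartheta,\vartheta'$ and laws $\mathbb P,\mathbb P'$,
\begin{equation}\label{two}
\E_{\mathbb P}(T-\vartheta)^2+\E_{\mathbb P'}(T-\vartheta')^2\ge\tfrac12(\vartheta-\vartheta')^2\{1-\mathrm{TV}(\mathbb P,\mathbb P')\}.
\end{equation}
We also use $1-\mathrm{TV}\ge\frac12e^{-\mathrm{KL}}$ \citep[Lemma 2.6]{Tsybakov} and the Cauchy--Schwarz bound $\mathrm{TV}\le\frac12\sqrt{\chi^2}$. Fix a smooth function $K$ that is supported in $(-1/2,1/2)$ and equals one on $[-1/4,1/4]$.

In $\mathcal E_1$ the estimator is evaluated at the exact state $\bz(t)$, which carries information beyond the data. Both constructions below take this into account.

\emph{Step 1: the term $\eps_n^2$.} Let $m=\lceil m_0\rceil$ and $h=1/m$. For an array $\theta=(\theta_{jbr})$ with entries in $[-1,1]$, put
\[
P_j(y)=\sum_{b=1}^mK(y-b+\tfrac12)\sum_{r=0}^\nu\theta_{jbr}\frac{(y-b+\frac12)^r}{r!},\qquad
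x_j(t)=\eta\Big\{\frac{t^\nu}{\nu!}+\zeta h^kP_j(t/h)\Big\}.
\]
Each derivative of $P_j$ is bounded on $\bbR$, uniformly in $\theta$ and $m$. Choose $\eta\le\eta_0$ so small that, for all $0<\zeta\le1$, the state stays in $\mathcal Z$ and $x_j$ is $(k,B)$-H\"older.

We have $x_j^{(\nu-1)}(t)=\eta h\Psi_j(t/h)$, where $\Psi_j(y)=y+\zeta h^qP_j^{(\nu-1)}(y)$. For small $\zeta$ we have $\Psi_j'\ge1/2$. Then $\Psi_j$ is a diffeomorphism of $\bbR$, and each derivative of positive order of its inverse is uniformly bounded. Consequently
\[
x_j^{(\nu)}=\eta\{1+h^s\Phi_j(x_j^{(\nu-1)}/h)\},\qquad \Phi_j(y)=\zeta h^{q-s}P_j^{(\nu)}\big(\Psi_j^{-1}(y/\eta)\big).
\]
Since $q\ge s$, we can fix $\zeta$ so small that Lemma \ref{member} applies. Every $\theta$ then defines a member of $\mathcal P_d$. Give $\theta$ the uniform prior.

Fix $j$. At least half of the $m$ cells contain at most $2C_Dn/m$ observation times of component $j$. Let $b$ be such a cell, and let $t=h(b-\frac12+y_0)$ with $|y_0|\le1/4$. These times $t$ form a set of measure at least $1/4$. Define an array $e$ by
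\[
e_{jbr}=\frac{(-y_0)^{\nu-r}}{(\nu-r)!},\qquad 0\le r\le\nu,
\]
with all other entries zero. Replacing $\theta$ by $\theta+e$ adds $K(y)(y-y_0)^\nu/\nu!$ to $P_j(b-\frac12+y)$. This leaves $\bz(t)$ unchanged and increases $x_j^{(\nu)}(t)$ by $\eta\zeta h^q$. The two laws of the data have Kullback--Leibler divergence at most $Cnh^{2k+1}\le C$.

Since the state is unchanged, $T=\wh f_j(\bz(t))$ is the same statistic under $\theta$ and $\theta+e$. By \eqref{two}, its two mean squared errors sum to at least $ch^{2q}$. The set of $\theta$ for which $\theta+e$ also has entries in $[-1,1]$ has prior probability at least $2^{-\nu-1}$, and translation preserves its volume. The prior mean squared error at $(j,t)$ is therefore at least $ch^{2q}$. Integrating over $t$ and averaging over $j$ gives $\sup_{\mathcal P_d}\E\,\mathcal E_1\ge c\,\eps_n^2$. The same argument with $T=\wh f_j(\wh\bz(t))$ applies to $\mathcal E_2$.

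\emph{Step 2: the term in $\log d$.} Let $\nu=1$. By \eqref{q}, $\alpha\ge q/(q+1)\ge2q/(2q+3)$, so $n^{-\alpha}\le\eps_n^2$. Step 1 thus settles the case $d<2500$. Let $d\ge2500$ and $d'=\lfloor d/2\rfloor$. Put $h^2=c_1(1\wedge n^{-1}\log d)$, with $0<c_1\le1/4$ to be chosen.

Draw $J$ uniformly from $\{1,\ldots,d'\}$, and draw $\theta_1,\ldots,\theta_{d'}$ uniformly from $[-\eta,\eta]$, all independently. Set
\[
x_l(t)=\theta_l+\eta h(t-\tfrac12)\ind\{l=J\}\quad(l\le d'),\qquad
x_j(t)=\tfrac12\eta\zeta h^\alpha(t-\tfrac12)^2\quad(j>d').
\]
The first $d'$ components solve equations with constant right-hand sides. Let $\varphi(y)=yK(y/4)$, so that $\varphi(y)=y$ on $[-1,1]$. The other components solve $x_j'=f_{0,j}(\bx)$ with
\[
f_{0,j}(\bz)=\eta\zeta h^s\varphi\Big(\frac{z_J-\theta_J}{\eta h}\Big)\quad\text{if }s<1,\qquad
f_{0,j}(\bz)=\eta\zeta\varphi\Big(\frac{z_J-\theta_J}{\eta}\Big)\quad\text{if }s\ge1 .
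\]
Choose first $\eta$ and then $\zeta$ small. Lemma \ref{member}, used at scale $h$ in the first case and at scale $1$ in the second, shows that all these systems belong to $\mathcal P_d$.

Fix $t$. For $l\le d'$, put $Z_l=x_l(t)$ and $U_{li}=y_{li}-Z_l$. Let $\mathbb Q_t$ be the law of $(Z,U)$ under the prior. Given $J$, the arrays $Z$ and $U$ are independent. The vector $Z$ is uniform on $[-\eta,\eta]^{d'}$ apart from a shift of at most $\eta h/2$ in coordinate $J$, and
\[
U_{li}=\xi_{li}+\eta h(t_{li}-t)\ind\{l=J\}.
\]
Removing the shift in $Z$ changes the law by at most $h/4\le1/8$ in total variation. After its removal, $Z$ is independent of $U$. The law of $U$ is a uniform mixture of $d'$ Gaussian laws with orthogonal mean vectors $\bm m_J$, where $\|\bm m_J\|_2^2\le C_Dn\eta^2h^2$. Choose $c_1$ so that $c_1C_D\eta^2/\sigma^2\le1/2$. The $\chi^2$ divergence of this mixture from pure noise is then
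\[
\frac1{d'^2}\sum_{J=1}^{d'}\big(e^{\|\bm m_J\|_2^2/\sigma^2}-1\big)\le\frac{\sqrt d}{d'}\le\frac1{16}.
\]
So every $\mathbb Q_t$ is within total variation $1/4$ of one law that does not depend on $t$. In particular, $\mathrm{TV}(\mathbb Q_t,\mathbb Q_{1-t})\le1/2$.

For $j>d'$ we have $x_j(t)=x_j(1-t)$, and the data of these components are independent of $(Z,U)$. Hence the joint laws of $(\bx(t),\text{data})$ and $(\bx(1-t),\text{data})$ are also within total variation $1/2$. The targets $x_j'(t)=\eta\zeta h^\alpha(t-\frac12)$ and $x_j'(1-t)=-x_j'(t)$ are nonrandom. By \eqref{two}, the prior mean squared errors of $\wh f_j$ at times $t$ and $1-t$ sum to at least $\eta^2\zeta^2h^{2\alpha}(t-\frac12)^2$. This holds for at least half of the components. Integrating over $t$ gives
\[
\sup_{\mathcal P_d}\E\,\mathcal E_1\ge ch^{2\alpha}\ge c\Big(1\wedge\frac{\log d}n\Big)^\alpha .
\]
Together with Step 1, this proves the theorem.
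\end{proof}

\end{document}
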